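# Average-Case Complexity of the Accelerated Linearized Bregman Method for Gaussian Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the linearized Bregman (LB) method and the accelerated linearized Bregman (ALB) method of Huang, Ma and Goldfarb on regularized basis pursuit problems with a Gaussian matrix. The number of measurements is proportional to the dimension $n$ and exceeds the exact recovery threshold by an arbitrary fixed factor. The signal has a fixed fraction of nonzero entries, which may be Gaussian or uniform. The step length is at most, and of the order of, the inverse Lipschitz constant. We prove that ALB, with its original weights and without restarts, reduces the Lagrangian gap per coordinate to $O(k^{-4}\log^4k)$ in $k$ iterations, with a constant independent of $n$. The known bound is $O(k^{-2})$, and we show that this is already the exact rate of LB for $k$ up to order $n$. For $\epsilon\ge n^{-3/2}$, LB needs $\Theta(\epsilon^{-2/3})$ iterations to reach relative residual $\epsilon$. Up to logarithmic factors, ALB needs $O(\epsilon^{-2/5})$, and an average of its iterates needs $O(\epsilon^{-1/3})$.

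## 1. Introduction

This paper concerns the regularized basis pursuit problem

$$\min_{x\in\mathbb R^n}\ g_\mu(x):=\|x\|_1+\frac1{2\mu}\|x\|^2\quad\text{s.t.}\quad Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $b=Ax^*$ for a sparse signal $x^*$. The LB method [23] for (1.1) is gradient descent on the Lagrangian dual [22]. Huang, Ma and Goldfarb [12] obtained ALB by applying Nesterov's extrapolation to this dual. They proved that the Lagrangian gap is $O(1/k)$ for LB and $O(1/k^2)$ for ALB. In their two tests with a standard Gaussian matrix, ALB stopped after 214 and 330 iterations, while LB took 1681 and more than 5000.

Two upper bounds do not establish a speedup. In fact, we show that on problems of this kind LB already attains the rate that was proved for ALB. The question is whether ALB gains quadratically over the true rate of LB.

We prove that it does, up to logarithmic factors, at any fixed relative distance from the recovery threshold. Let $A$ be Gaussian, let $m$ and the sparsity be proportional to $n$, and let the nonzero entries of $x^*$ be independent Gaussian or uniform variables. For the step lengths analyzed in [12], the following bounds hold with probability arbitrarily close to one and with constants independent of $n$.

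| Method | Lagrangian gap divided by $\mu n$ | Iterations for relative residual $\epsilon\ge n^{-3/2}$ |
|---|---|---|
| LB | $\Theta(k^{-2})$ for $k\le cn$ | $\Theta(\epsilon^{-2/3})$ |
| ALB | $O(k^{-4}\log^4k)$ | $O(\epsilon^{-2/5}\log^{4/5}(1/\epsilon))$ |
| ALB, averaged output | | $O(\epsilon^{-1/3}\log^{2/3}(1/\epsilon))$ |

The closest earlier results are due to Lai and Yin [14], who proved that LB converges linearly, and to Zhang and Yin [24], who accelerated this rate by restarting. Their constants contain the ratio of the smallest nonzero $|x_i^*|$ to $\mu$, which is of order $1/n$ here, as well as a smallest singular value taken over column submatrices. This ratio reflects the stagnation of LB described in [16].

Growth conditions give rates beyond $k^{-2}$ if Nesterov's method is restarted [20] or its friction parameter is increased [4]. For the original weights, the results of [2, 5] give $k^{-4}$ under quartic growth together with the flatness condition $\langle\nabla G(y),y-y^*\rangle\ge4(G(y)-G(y^*))$. This condition fails for the piecewise quadratic dual of (1.1). The average-case analyses of momentum in [18, 19] treat quadratic objectives. Other algorithms converge linearly on Gaussian compressed sensing problems [10, 17], and we do not claim that ALB is the fastest solver for them.

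Our proof rests on a mechanical picture. Each nonzero entry of $x^*$ corresponds to a dual coordinate that falls toward a wall under a force $w=|x_i^*|/\mu$. The fall takes about $1/w$ steps under LB and about $1/\sqrt w$ steps under ALB. The difficulty is to show that, under ALB, the coupled coordinates do not keep bouncing. We show that the coordinates with small $w$ nearly decouple, and we charge each rebound to energy that the discrete method dissipates. The interpretation of this dissipation as Hessian-driven damping appears in [21], and the connection between such damping and inelastic shocks appears in [3].

Section 2 states the assumptions and determines the rate of LB. Section 3 contains the analysis of ALB. Section 4 applies the results to random signals, and Section 5 concludes.

## 2. The Linearized Bregman Method with a Gaussian Matrix

Let $\operatorname{clip}$ be the projection onto $[-1,1]^n$, and let $\operatorname{shrink}(v)=v-\operatorname{clip}(v)$. We use the dual form of the two methods given in [12].

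> **Algorithm 1 (LB and ALB).** Input: $\mu>0$, $\tau>0$ and $\tilde y^0=y^0=\tau b$. For $k=0,1,\dots$:
>
> 1. $x^{k+1}=\mu\operatorname{shrink}(A^\top\tilde y^k)$;
> 2. $y^{k+1}=\tilde y^k-\tau(Ax^{k+1}-b)$;
> 3. $\tilde y^{k+1}=y^{k+1}+\beta_k(y^{k+1}-y^k)$.

LB is the case $\beta_k=0$. ALB, with the weights of [12, Theorem 3.4], is the case $\beta_k=k/(k+3)$.

The entries of $A$ are independent $N(0,1/m)$ variables. The signal $x^*\ne0$ is fixed. It has support $S$ of size $s$, and $Z$ is the complement of $S$. For $i\in S$ put $w_i=|x_i^*|/\mu$, and let $N(a)=\#\{i\in S:w_i\le a\}$. We make the following assumptions, with constants $\eta\in(0,1)$ and $\Lambda\ge1$.

**(A1)** We have $m\le n\le\Lambda m$. For some $\theta\in[1/\Lambda,\Lambda]$ and a standard normal variable $\gamma_1$,

$$s+\theta^2\|\operatorname{sgn}(x^*)+x^*/\mu\|^2+(n-s)\,\mathbb E(|\gamma_1|-\theta)_+^2\le(1-\eta)m .$$

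**(A2)** $N(a)\le\Lambda na$ for all $a>0$.

**(A3)** The step length depends only on $A$ and $\mu$, and $1/\Lambda\le\tau\mu\|A\|^2\le1$.

When $s$ is proportional to $n$, the minimum over $\theta$ of the left side in (A1) is asymptotically the number of measurements at which (1.1) begins to recover $x^*$ [1, 6]. As $\mu\to\infty$ it tends to the threshold for basis pursuit. Assumption (A2) describes samples from a bounded density.

In Sections 2 and 3, $c$ and $C$ denote positive constants that depend only on $\eta$ and $\Lambda$. Replacing $(x,b,\tau)$ by $(x/\mu,b/\mu,\tau\mu)$ leaves the dual iterates unchanged. We therefore take $\mu=1$, except in the next display and in the statements of the theorems.

We normalize the dual objective as

$$G(y)=\frac\mu2\|\operatorname{shrink}(A^\top y)\|^2-b^\top y+g_\mu(x^*).$$

When $x^*$ solves (1.1), $G$ is the Lagrangian gap of [12]. For a dual point $y$, define the *error* $u$ and the *heights* $h_i\in[0,2]$ by

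$$u=\operatorname{shrink}(A^\top y)-x^*,\qquad h_i=1-\operatorname{sgn}(x_i^*)\operatorname{clip}(A^\top y)_i\quad(i\in S).$$

Then $\nabla G(y)=Au$, and $\nabla G$ is Lipschitz with constant $\|A\|^2\le1/\tau$. Substituting $A^\top y=\operatorname{shrink}(A^\top y)+\operatorname{clip}(A^\top y)$ in $b^\top y$ gives

$$G(y)=\tfrac12\|u\|^2+\sum_{i\in S}w_ih_i . \tag{2.1}$$

If $h_i>0$, then $\operatorname{shrink}(A^\top y)_i$ is zero or has the sign opposite to $x_i^*$. Hence

$$h_i>0\ \Longrightarrow\ \operatorname{sgn}(x_i^*)u_i\le-w_i,\qquad\text{and}\qquad w_ih_i\le2\min\{w_i,\ |u_i|,\ u_i^2/w_i\}. \tag{2.2}$$

We use two standard bounds [9, 11]. Let $\Gamma$ be a standard Gaussian matrix with $p$ rows, $\gamma$ a standard Gaussian vector, $T$ a fixed set of unit vectors and $H$ a fixed matrix. Each of the following holds with probability at least $1-e^{-t^2/2}$:

$$\inf_{u\in T}\|\Gamma u\|\ge\sqrt{p-1}-\mathbb E\sup_{u\in T}\langle\gamma,u\rangle-t, \tag{2.3}$$

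$$\|\Gamma H\|\le\|H\|_F+(\sqrt p+t)\|H\|. \tag{2.4}$$

Put $v^*=\operatorname{sgn}(x^*)+x^*$ and $\eta'=\eta/(8\Lambda^{3/2})$. Let

$$V=\{v:v_S=v_S^*,\ \|v_Z\|_\infty\le1-\eta'\},\qquad \varphi(u)=\langle v^*,u\rangle+(1-\eta')\|u_Z\|_1 .$$

Thus $V\subset\partial g_1(x^*)$, and $\varphi$ is the support function of $V$. The next lemma is a version with margins of the Gaussian width argument of [7].

**Lemma 2.1.** *Assume (A1). With probability at least $1-Ce^{-cn}$, we have $\|A\|\le C$ and*

$$\eta'\sqrt n\,\|u\|\le C\sqrt n\,\|Au\|+\varphi(u)\qquad\text{for all }u\in\mathbb R^n. \tag{2.5}$$

*On this event the following hold.*

*(a) $\|A_Sz\|\ge c\|z\|$ for all $z$.*

*(b) There is $y^*$ with $\|y^*\|\le C\sqrt n$ and $A^\top y^*\in V$. In particular, $x^*$ solves (1.1) and $G(y^*)=0$.*

*(c) For every $y$, the corresponding error $u$ satisfies*

$$\varphi(u)\le\langle y,Au\rangle,\qquad\eta'\|u_Z\|_1\le\langle y-y^*,Au\rangle,\qquad\|u\|\le C(1+\|y\|/\sqrt n)\|Au\| .$$

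*Proof.* The bound on $\|A\|$ follows from (2.4). Let $T$ be the set of unit vectors with $\varphi(u)\le\eta'\sqrt n$. For $u\in T$,

$$\langle\gamma,u\rangle\le\operatorname{dist}(\gamma,\theta V)+\theta\eta'\sqrt n\le\operatorname{dist}(\gamma,\theta\,\partial g_1(x^*))+2\theta\eta'\sqrt n .$$

The mean square of the last distance is the left side in (A1). Therefore $\mathbb E\sup_T\langle\gamma,u\rangle\le(1-\eta/4)\sqrt m$. By (2.3), with the stated probability, $\|Au\|\ge\eta/8$ on $T$. Since $\varphi(u)\ge-\|v^*\|\ge-\Lambda\sqrt n$ for unit vectors, (2.5) holds on $T$. For the other unit vectors it holds by the definition of $T$.

Applying (2.5) to $u$ and $-u$, with $u$ supported on $S$, gives (a). Let $R$ be the coefficient of $\|Au\|$ in (2.5). By the minimax theorem,

$$\min_{\|y\|\le R,\ v\in V}\|A^\top y-v\|=\max_{\|u\|\le1}\{-R\|Au\|-\varphi(u)\}=0,$$

which proves (b).

For (c), note that $A^\top y\in\partial g_1(x^*+u)$. Monotonicity of $\partial g_1$ gives

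$$\langle y,Au\rangle\ge\max_{v\in\partial g_1(x^*)}\langle v,u\rangle=\varphi(u)+\eta'\|u_Z\|_1 .$$

The three claims follow from this inequality, from $\langle y^*,Au\rangle\le\varphi(u)$, and from (2.5). ∎

On this event, (A3) gives $c\le\tau\le C$ and $\|y^0\|\le C\sqrt n$. We can now determine the rate of the basic method.

**Theorem 2.2.** *Assume (A1)–(A3), and let the iterates be generated by LB.*

*(i) With probability at least $1-Ce^{-cn}$, for all $k\ge1$,*

$$G(y^k)\le C\mu nk^{-2},\qquad c\|x^{k+1}-x^*\|\le\|Ax^{k+1}-b\|\le C\mu\sqrt n\,k^{-3/2}.$$

*(ii) Suppose that the signs of the nonzero entries of $x^*$ are uniformly random and independent of each other and of $A$. Fix $k\ge1$ and let $N_k=N(1/(8k+8))$. With probability at least $1-e^{-N_k/32}$,*

$$G(y^k)\ge c\mu N_k^2/n,\qquad\|x^{k+1}-x^*\|^2\ge c\mu^2N_k^3/n^2 .$$

*These bounds match those in (i) when $N_k$ is of order $n/k$.*

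*Proof.* The map $y\mapsto y-\tau\nabla G(y)$ is nonexpansive. Hence $\|y^k-y^*\|$ and $\|\nabla G(y^k)\|$ are nonincreasing. Lemma 2.1(c) then bounds the error by a constant times the residual.

Each step decreases $G$ by at least $\frac\tau2\|\nabla G\|^2$, so $\|\nabla G(y^{2k})\|^2\le CG(y^k)/k$. Split the sum in (2.1) at $w_i=K/k$ and use (2.2) and (A2). This gives

$$G(y^{2k})\le C\Big(\frac1k+\frac1K\Big)G(y^k)+\frac{2\Lambda K^2n}{k^2}.$$

The first coefficient is at most $1/8$ when $K$ and $k$ exceed a constant. Induction over powers of two, starting from $G(y^0)\le Cn$, proves the bound on $G$. The residual bound follows.

For (ii), let $I=\{i\in S:w_i\le1/(8k+8)\}$. Let $\hat y^j$ be the LB iterates for the right-hand side $b-A_Ix_I^*$. By nonexpansiveness,

$$\|A^\top(y^k-\hat y^k)\|\le(k+1)\tau\|A\|^2\|x_I^*\|\le\sqrt{N_k}/8 .$$

Thus at most $N_k/16$ coordinates of this vector have magnitude $1/2$ or more.

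The point $\hat y^k$ is independent of the signs on $I$. By Hoeffding's inequality, with the stated probability, at least $3N_k/8$ indices in $I$ satisfy $\operatorname{sgn}(x_i^*)(A^\top\hat y^k)_i\le0$. At least $N_k/4$ indices therefore have $h_i\ge1/2$ and $|u_i|\ge w_i$ at $y^k$. By (A2), the $j$th smallest $w_i$ is at least $j/(\Lambda n)$. Summing over these indices proves both bounds. ∎

## 3. The Accelerated Linearized Bregman Method

In this section $\beta_k=k/(k+3)$, assumptions (A1)–(A3) hold, and we work on the event of Lemma 2.1. Changing the signs of columns preserves the law of $A$, so we may assume $x^*\ge0$.

Let $u^j=x^{j+1}-x^*$ and $h^j$ be the error and the heights at $\tilde y^j$. Put $r^j=Au^j$ and $d^j=y^{j+1}-y^j$. Algorithm 1 gives

$$d^{j+1}=\beta_jd^j-\tau r^{j+1},\qquad\tilde y^{j+1}-\tilde y^j=\beta_jd^j-\tau r^j . \tag{3.1}$$

We follow the energy

$$E_j=G(\tilde y^j)+\frac1{2\tau}\|d^j\|^2 .$$

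Its basic properties are of a known type; see [13, 21].

**Lemma 3.1.** *For all $j\ge0$ we have $\|\tilde y^j\|\le C\sqrt n$, $E_j\le Cn/(j+1)^2$, and*

$$E_{j+1}\le\beta_j^2E_j+(1-\beta_j^2)G(\tilde y^j)-\frac\tau2\|r^j\|^2\le E_j-\frac\tau2\|r^j\|^2 . \tag{3.2}$$

*Proof.* For $j\ge1$ let $z^j=y^{j-1}+\frac{j+1}2d^{j-1}$. The proof of [12, Theorem 3.4] shows that

$$\frac{(j+1)^2}4G(y^j)+\frac1{2\tau}\|z^j-y^*\|^2\le\frac1{2\tau}\|y^0-y^*\|^2\le Cn .$$

Since $y^j$ is a convex combination of $y^{j-1}$ and $z^j$, we obtain $\|y^j\|\le C\sqrt n$ and $\|d^{j-1}\|\le C\sqrt n/(j+1)$. Smoothness and $\min G=0$ give $G(\tilde y^j)\le2G(y^j)+\|d^{j-1}\|^2/\tau$. The first two claims follow.

By [15, Theorem 2.1.5] and (3.1),

$$\begin{aligned}G(\tilde y^{j+1})&\le G(\tilde y^j)+\langle r^{j+1},\tilde y^{j+1}-\tilde y^j\rangle-\tfrac\tau2\|r^{j+1}-r^j\|^2\\&=G(\tilde y^j)+\beta_j\langle r^{j+1},d^j\rangle-\tfrac\tau2\|r^{j+1}\|^2-\tfrac\tau2\|r^j\|^2 .\end{aligned}$$

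Adding $\frac1{2\tau}\|\beta_jd^j-\tau r^{j+1}\|^2$ to both sides gives (3.2). ∎

The next lemma bounds several quantities on the window $[k,2k]$ by the energy at its start. Put

$$q^j=A_S^\top d^j,\qquad\rho_i=\min\{w_i,1\},\qquad\langle z,z'\rangle_\rho=\sum_{i\in S}\rho_iz_iz_i',$$

and let $\|\cdot\|_\rho$ be the corresponding norm.

**Lemma 3.2.** *Let $k\ge1$ and $E=E_k$.*

*(a) $\sum_{j\ge k}\|u^j\|^2\le CE$, and $\|d^j\|^2\le CE$ for $j\ge k$.*

*(b) $\sum_{j=k+1}^{2k}\|u_Z^j\|_1\le C\sqrt{nE}$ and $\big\|\sum_{j=k+1}^{2k}u^j\big\|\le C\sqrt E$.*

*(c) $h^{j+1}=h^j-q^j+f^j$, where $\sum_{j=k}^{2k}\|f^j\|^2\le CE$.*

*(d) $\sum_{j=k}^{2k}\|q^j\|_\rho^2\le CE$.*

*Proof.* Part (a) follows from Lemma 3.1 and Lemma 2.1(c).

For (b), write $\tau r^j=d^{j-1}-d^j-(1-\beta_{j-1})d^{j-1}$, and note that $1-\beta_{j-1}\le3/k$ for $j>k$. All sums in this paragraph run from $k+1$ to $2k$. We first obtain $\|\sum r^j\|\le C\sqrt E$. Next let $\zeta^j=\tilde y^j-y'$, where $y'$ is $0$ or $y^*$. Summation by parts gives

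$$\tau\sum\langle r^j,\zeta^j\rangle=\langle d^k,\zeta^k\rangle-\langle d^{2k},\zeta^{2k}\rangle+\sum\langle d^{j-1},\zeta^j-\zeta^{j-1}\rangle-\sum(1-\beta_{j-1})\langle d^{j-1},\zeta^j\rangle .$$

The right side is at most $C\sqrt{nE}+CkE\le C\sqrt{nE}$, because $E\le Cn/k^2$. With $y'=y^*$, Lemma 2.1(c) gives the first claim. With $y'=0$, it gives $\varphi(\sum u^j)\le\sum\varphi(u^j)\le C\sqrt{nE}$. The second claim now follows from (2.5).

For (c), use $A_S^\top\tilde y^j=v_S^*+u_S^j-h^j$ and (3.1) to get

$$f^j=u_S^{j+1}-u_S^j+(1-\beta_j)q^j+\tau A_S^\top r^j .$$

The bound follows from (a). In the same way, (3.1) gives $\sum_{j=k}^{2k}\|q^{j+1}-q^j\|^2\le CE$.

For (d), substitute $q^j=f^j+h^j-h^{j+1}$ and sum by parts over $k\le j\le2k$:

$$\sum\|q^j\|_\rho^2=\sum\langle q^j,f^j\rangle_\rho+\langle q^k,h^k\rangle_\rho-\langle q^{2k+1},h^{2k+1}\rangle_\rho+\sum\langle q^{j+1}-q^j,h^{j+1}\rangle_\rho .$$

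By (2.2), $|\langle z,h^j\rangle_\rho|\le2\|z\|\|u^j\|$ for all $z$. The last three terms are therefore at most $CE$. The first is at most $\frac12\sum\|q^j\|_\rho^2+CE$. ∎

We next show that the small entries of the signal interact only weakly with each other and with the remaining coordinates. For $3\le k\le n$ put

$$\ell=\log k,\qquad\delta=\sqrt{\ell/k},\qquad L=\{i\in S:w_i\le\delta^2\},\qquad P=S\setminus L .$$

These sets do not depend on $A$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(A_P)^\perp$, and put $B=A_L^\top\Pi$ and $\nu=1-|P|/m$. By (A1), $\eta\le\nu\le1$.

**Lemma 3.3.** *Fix $3\le k\le n$. Outside a further event of probability at most $Cn^{-4}$, the following hold for all vectors $z$ and $d$:*

$$\|BA_L-\nu I\|\le C\delta, \tag{3.3}$$

$$\|BA_Zz\|\le C\delta\big(\|z\|+\sqrt{k/n}\,\|z\|_1\big), \tag{3.4}$$

$$\|A_L^\top(I-\Pi)d\|\le C\sqrt\ell\,\|A_S^\top d\|_\rho . \tag{3.5}$$

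*Proof.* By (A2), $|L|\le\Lambda n\delta^2$. Also $n\delta^2\ge\log n$. We apply (2.3) and (2.4) conditionally with $t=4\delta\sqrt n$, and then intersect the resulting events with that of Lemma 2.1.

Given $A_P$, the matrix $\sqrt m\,\Pi A_L$ is, in an orthonormal basis of the range of $\Pi$, a standard Gaussian matrix with $\nu m$ rows. Hence $\big|\|\Pi A_Lz\|-\sqrt\nu\big|\le C\delta$ for all unit vectors $z$. This proves (3.3).

Let $p=\lceil n/k\rceil$. There are at most $(en/p)^p\le e^{4n\delta^2}$ subsets $J\subset Z$ with $|J|\le p$. Condition on $A_S$. By (2.4) and a union bound, with probability at least $1-e^{-4n\delta^2}$, all these subsets satisfy

$$\|BA_J\|\le\|B\|\big(\sqrt{|L|}+\sqrt p+t\big)/\sqrt m\le C\delta .$$

Sort the entries of $z$ by magnitude and split them into blocks of size $p$. The Euclidean norms of the blocks sum to at most $\|z\|+\|z\|_1/\sqrt p$. This proves (3.4).

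Finally, let $D=\operatorname{diag}(\rho_i)_{i\in P}$ and $H=A_P(A_P^\top A_P)^{-1}D^{-1/2}$, so that $(I-\Pi)d=HD^{1/2}A_P^\top d$. Lemma 2.1(a) gives

$$\|H\|\le C/\delta,\qquad\|H\|_F^2\le C\sum_{i\in P}\rho_i^{-1}\le Cn\ell .$$

The last step uses (A2): each range $a/2<w_i\le a\le1$ contributes at most $2\Lambda n$ to the sum. Given $A_P$, (2.4) yields

$$\|A_L^\top H\|\le\big(\|H\|_F+(\sqrt{|L|}+t)\|H\|\big)/\sqrt m\le C\sqrt\ell,$$

which proves (3.5). ∎

The last ingredient concerns a single coordinate. It bounds the accumulated height of a particle that falls onto a wall while its position and velocity are perturbed.

**Lemma 3.4.** *Let $w>0$ and $c\le\kappa\le C$. Suppose that real sequences satisfy*

$$h_{j+1}=h_j-\pi_j+e_j,\qquad\pi_{j+1}=\pi_j-\kappa u_{j+1}+\xi_{j+1}\qquad(0\le j<k).$$

*Suppose also that, for $0\le j\le k$, we have $0\le h_j\le2$, and $u_j\le-w$ whenever $h_j>0$. Then*

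$$\sum_{j=0}^kwh_j\le\frac{C\mathcal B}{\sqrt w},\qquad\text{where}\quad\mathcal B=wh_0+\pi_0^2+\sum_{j=0}^ku_j^2+\sum_{j=0}^{k-1}e_j^2+\Big(\sum_{j=1}^k|\xi_j|\Big)^2 .$$

*Proof.* Call a maximal interval $[j_0,j_1]$ on which $h_j>0$ a *flight*. For each flight define

$$\Omega=\sum_{j=j_0-1}^{j_1}|\xi_j|+\Big(\sum_{j=j_0-2}^{j_1}(u_j^2+e_j^2)\Big)^{1/2}+\mathbf 1_{\{j_0\le1\}}\big(|\pi_0|+\sqrt{wh_0}\big),$$

where undefined terms are zero. Each index lies in at most two of the intervals $[j_0-2,j_1]$, and at most one flight has $j_0\le1$. Hence the sum of $\Omega^2$ over all flights is at most $C\mathcal B$. Also $w\le|u_{j_0}|\le\Omega$.

We first show that

$$wh_{j_0}\le C\Omega^2,\qquad\pi_{j_0}\ge-C\Omega . \tag{3.6}$$

This is immediate if $j_0=0$. If $j_0\ge2$, then $h_{j_0-1}=0$, so

$$\pi_{j_0-2}=h_{j_0-2}+e_{j_0-2}\ge-\Omega .$$

The second recursion then gives $\pi_{j_0-1}\ge-C\Omega$. If $j_0=1$, the same bound holds by the definition of $\Omega$. In both cases $h_{j_0}=e_{j_0-1}-\pi_{j_0-1}\le C\Omega$ and $\pi_{j_0}\ge-C\Omega$. This proves (3.6).

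During the flight $u_j\le-w$. Therefore $\pi_{j_0+t}\ge-C\Omega+\kappa wt$ for $0\le t\le j_1-j_0$. Summing the first recursion, and using $|e_j|\le\Omega$ and $w\le\Omega$, we get

$$0<wh_{j_0+t}\le C\Omega^2+C\Omega\,wt-\tfrac\kappa2(wt)^2 .$$

It follows that $wt\le C\Omega$ and $wh_{j_0+t}\le C\Omega^2$. The flight thus has length at most $C\Omega/w$. Each of its terms satisfies

$$wh_j\le\min\{2w,\ C\Omega^2\}\le C\sqrt w\,\Omega .$$

The flight therefore contributes at most $C\Omega^2/\sqrt w$. Summing over flights completes the proof. ∎

We can now prove the main result.

**Theorem 3.5.** *Assume (A1)–(A3). Let the iterates be generated by ALB, and put $\bar x^k=\frac1k\sum_{j=k+2}^{2k+1}x^j$. With probability at least $1-Cn^{-3}$, the following hold for all $k\ge2$:*

$$G(y^{k+1})\le C\mu n\,\frac{\log^4k}{k^4}, \tag{3.7}$$

$$\sum_{j>k}\|x^j-x^*\|^2\le C\mu^2n\,\frac{\log^4k}{k^4}, \tag{3.8}$$

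$$\|\bar x^k-x^*\|\le C\mu\sqrt n\,\frac{\log^2k}{k^3}. \tag{3.9}$$

*The constant $C$ depends only on $\eta$ and $\Lambda$.*

*Proof.* With the stated probability, the conclusions of Lemma 2.1 hold, and so do those of Lemma 3.3 for every power of two in $[3,n]$. We have $G(y^{k+1})\le G(\tilde y^k)\le E_k$. In view of Lemma 3.2(a) and (b), it suffices to prove

$$E_k\le Cnk^{-4}\log^4k . \tag{3.10}$$

For $k\ge10$ we have $\prod_{j=k}^{2k-1}\beta_j=\frac{k+2}{4(2k+1)}\le\frac17$, and $1-\beta_j^2\le6/k$ for $j\ge k$. Iterating (3.2) gives

$$E_{2k}\le\frac1{49}E_k+\frac6k\sum_{j=k}^{2k-1}G(\tilde y^j). \tag{3.11}$$

Fix a power of two $k\in[10,n]$. Write $E=E_k$ and $\pi^j=Bd^j$. Since $BA_P=0$, (3.1) and Lemma 3.2(c) give

$$h_L^{j+1}=h_L^j-\pi^j+e^j,\qquad\pi^{j+1}=\pi^j-\tau\nu u_L^{j+1}+\xi^{j+1}, \tag{3.12}$$

where

$$\begin{aligned}e^j&=f_L^j-A_L^\top(I-\Pi)d^j,\\ \xi^{j+1}&=-(1-\beta_j)\pi^j-\tau(BA_L-\nu I)u_L^{j+1}-\tau BA_Zu_Z^{j+1}.\end{aligned}$$

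By (3.5) and Lemma 3.2(c) and (d),

$$\sum_{j=k}^{2k-1}\|e^j\|^2\le C\ell E .$$

By (3.3), (3.4), Lemma 3.2(a) and (b), and the Cauchy–Schwarz inequality,

$$\sum_{j=k+1}^{2k}\|\xi^j\|\le C\sqrt E+C\delta\sqrt{kE}+C\delta\sqrt{k/n}\,\sqrt{nE}\le C\sqrt{\ell E}.$$

By (2.2), each coordinate $i\in L$ of (3.12) satisfies the hypotheses of Lemma 3.4 on $[k,2k]$, with $w=w_i$ and $\kappa=\tau\nu$. Let $\mathcal B_i$ be the corresponding quantity. Minkowski's inequality gives

$$\sum_i\Big(\sum_j|\xi_i^j|\Big)^2\le\Big(\sum_j\|\xi^j\|\Big)^2 .$$

Moreover, $\sum_iw_ih_i^k\le E$ by (2.1), and $\|\pi^k\|^2\le CE$. Hence $\sum_{i\in L}\mathcal B_i\le C\ell E$.

Let $a>0$. We split the sum in (2.1) into three parts:

- For $i\in P$, we use $w_ih_i\le2ku_i^2/\ell$ and Lemma 3.2(a).
- For $i\in L$ with $w_i>a$, we use Lemma 3.4.
- For $i\in L$ with $w_i\le a$, we use $w_ih_i\le2a$ and (A2).

Together with the term $\frac12\|u^j\|^2$, these give

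$$\frac1k\sum_{j=k}^{2k-1}G(\tilde y^j)\le C\Big(\frac1k+\frac1\ell+\frac\ell{k\sqrt a}\Big)E+2\Lambda na^2 .$$

Take $a=(K\ell/k)^2$. If $K$ and $k_0\ge10$ are large enough constants, the coefficient of $E$ is at most $10^{-3}$ for $k\ge k_0$. Then (3.11) yields

$$E_{2k}\le\frac1{32}E_k+Cn\,\frac{\log^4k}{k^4} \tag{3.13}$$

for every power of two in $[k_0,n]$.

Inequality (3.13) also holds for $k\ge k_1n$, where $k_1$ is a large constant. Indeed, (A2) gives $w_i\ge1/(\Lambda n)$ for all $i\in S$. So $G(\tilde y^j)\le Cn\|u^j\|^2$ by (2.1) and (2.2), and the last term in (3.11) is at most $CE_k/k_1$.

Put $M_k=k^4E_k/n$. For all powers of two except a number bounded in terms of $k_0$ and $k_1$, we have shown that $M_{2k}\le\frac12M_k+C\log^4k$. For the exceptions, monotonicity of $E_k$ gives $M_{2k}\le16M_k$. Since $M_2\le C$, induction proves (3.10) for powers of two. Monotonicity extends it to all $k\ge2$. ∎

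**Remark 3.6.** The proof uses $A$ only through the conclusions of Lemmas 2.1 and 3.3. These also hold for $A=I$, with $\nu=1$, and in that case the powers of $k$ in (3.7)–(3.9) are attained.

To see this, take $\mu=\tau=1$, $x_i^*=i/n$ and $k\le c\sqrt n$. Consider a coordinate with signal value $w$. As long as $\tilde y^j<1$, it has $x^{j+1}=0$ and, for $j\ge1$, $d^j=w(j+3)/4$. Thus $\tilde y^j$ is of order $w(j+1)^2$. The coordinates with $w\le c/k^2$ then give a gap of at least $cn/k^4$ and $\|\bar x^k-x^*\|^2\ge cn/k^6$.

At the first $j$ with $\tilde y^j\ge1$, we have $y^{j+1}=1+w$, $d^j>0$ and $u^{j+1}=\beta_jd^j$. Therefore

$$\beta_ju^j+u^{j+1}=\beta_j\beta_{j-1}d^{j-1}\ge c\sqrt w .$$

An entry of size $w$ thus produces an error spike of size at least $c\sqrt w$, and the sum in (3.8) is at least $cn/k^4$. These spikes are the reason that averaging improves the bound.

## 4. Application to Random Compressed Sensing Problems

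We now consider signals generated as in [12, Section 5.1]. Fix $\mu>0$, and let $m/n\to\bar m\in(0,1)$ and $s/n\to\bar s>0$. Let the nonzero entries of $x^*$ be independent copies of a symmetric random variable $X$, with $x^*$ independent of $A$. We assume that $X$ has finite variance and a bounded density that is bounded away from zero near the origin. We also assume the recovery condition

$$\min_{\theta\ge0}\Big\{\bar s+\bar s\,\theta^2\,\mathbb E(1+|X|/\mu)^2+(1-\bar s)\,\mathbb E(|\gamma_1|-\theta)_+^2\Big\}<\bar m . \tag{4.1}$$

Let $\tau\mu\|A\|^2$ be a fixed number in $(0,1]$. The stopping criterion of [12] is $\|Ax-b\|\le\epsilon\|b\|$. Let $T_{\rm LB}$, $T_{\rm ALB}$ and $\bar T_{\rm ALB}$ be the numbers of iterations after which it is first met by the LB iterate, the ALB iterate and the ALB average, respectively.

**Corollary 4.1.** *In this model, for every $p_0\in(0,1)$ there are constants $c,C>0$, independent of $n$ and $\epsilon$, with the following property. For all large $n$ and each $\epsilon\in[n^{-3/2},1/2]$, with probability at least $1-p_0$,*

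$$c\,\epsilon^{-2/3}\le T_{\rm LB}\le C\epsilon^{-2/3},\qquad T_{\rm ALB}\le C\epsilon^{-2/5}\log^{4/5}\frac1\epsilon,\qquad\bar T_{\rm ALB}\le C\epsilon^{-1/3}\log^{2/3}\frac1\epsilon .$$

*Proof.* By the law of large numbers, (A1) holds for suitable constants with probability tending to one. For the empirical distribution function $\hat F$ of independent uniform variables on $[0,1]$, Daniels' identity [8] states that

$$\mathbb P\Big(\sup_{t>0}\hat F(t)/t\ge\lambda\Big)=1/\lambda\qquad(\lambda\ge1).$$

Since the density of $X$ is bounded, (A2) holds with probability at least $1-p_0/4$ once $\Lambda$ is large. We condition on $x^*$ and apply Theorems 2.2(i) and 3.5. By Lemma 2.1 and the law of large numbers, $\|b\|$ is of order $\sqrt n$.

The upper bounds for $T_{\rm LB}$ and $\bar T_{\rm ALB}$ follow from Theorem 2.2(i) and (3.9). By (3.8), some $j\in(k,2k]$ satisfies

$$\|x^j-x^*\|\le C\sqrt n\,k^{-5/2}\log^2k,$$

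which gives the bound for $T_{\rm ALB}$.

For the lower bound, take $k=\lfloor c'\epsilon^{-2/3}\rfloor$. We may assume that $k\ge1$. The variable $N_k$ is binomial with mean at least $cn/k\ge c/c'$. If $c'$ is small, then with probability at least $1-p_0/4$, $N_k$ is at least half its mean and the conclusion of Theorem 2.2(ii) holds. Combining this with Theorem 2.2(i) gives

$$\|Ax^{k+1}-b\|\ge ck^{-3/2}\|b\|>\epsilon\|b\|$$

for small $c'$. The LB residual is nonincreasing, so $T_{\rm LB}>k+1$. ∎

At $\epsilon=n^{-3/2}$ the permitted residual is of the order of the smallest nonzero entry of $x^*$. LB then needs order $n$ iterations, whereas the ALB average needs $O(\sqrt n\log^{2/3}n)$.

The tests in [12] use $\bar m=0.4$, $\bar s=0.08$ and $\mu=5$. At $\theta=1.2$, the expression in (4.1) is below $0.33$ for both of their signal distributions. Their problems with a standard Gaussian matrix therefore belong to this model. Their runs use the step length $2/(\mu\|A\|^2)$, which lies outside both their analysis of ALB and ours.

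## 5. Conclusions

We have shown that, on Gaussian compressed sensing problems satisfying (A1)–(A3), the unmodified ALB method has a Lagrangian gap of $O(k^{-4}\log^4k)$ per coordinate. For Gaussian or uniform nonzero entries, the rate of LB is $\Theta(k^{-2})$ for $k$ up to order $n$. Up to logarithmic factors, ALB therefore achieves at least a quadratic speedup over the actual behavior of LB, without restarts, at any fixed relative distance from the recovery threshold.

The exponents in Theorem 3.5 are attained for $A=I$, but we have not proved matching lower bounds for ALB with a Gaussian matrix. We also leave open whether the logarithmic factors are necessary and whether an analogous result holds for the nuclear norm.
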